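# The Price of Arithmetic Simplicity for Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a gradient method that applies only addition, subtraction, multiplication and binary shifts to its gradients. Fu calls such a method arithmetically simple and shows that a parallel framework lets it adapt to an unknown smoothness constant $L$. We ask how large its numbers must become while it adapts. Its overshoot $W(L)$ is the largest mean squared gradient norm that it meets when the smoothness constant and the initial gap are at most $L$.

In Fu's $(\lambda,\sigma_0,\sigma_1)$-stochastic model with $0<\lambda\le1$ and $\sigma_0,\sigma_1>0$, we prove that every arithmetically simple method with rate $O(1/\sqrt T)$ has $W(L)=e^{\Omega(L^2)}$. This bound is tight. It allows momentum, restarts, several processors and products of gradients. For unbiased gradients, momentum attains the same rate in $T$ with overshoot $e^{O(L)}$. If only convergence is required in the unbiased case, then for regular $\psi$, overshoot $e^{O(\psi(L))}$ is attainable exactly when $\int_1^\infty\psi(L)L^{-3/2}\,dL=\infty$. One comparison per step reduces the overshoot to a polynomial in $L$.

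## 1. Introduction

Stochastic gradient descent (SGD) reduces the expected squared gradient norm of a smooth function to $O(1/\sqrt T)$ in $T$ steps [7], and this rate is optimal [1]. The usual step size depends on the smoothness constant $L$. Methods such as AdaGrad-Norm [15] remove this dependence by dividing by a quantity computed from the gradients.

Fu [5] obtains adaptivity without such divisions. His framework runs SGD on $p$ processors with geometrically growing budgets, and every denominator is a power of two. Once a budget is large enough, its step size is stable and the usual analysis applies. The motivation is hardware. The earlier, unstable stages do not affect the convergence rate, but the hardware must still hold the numbers that they produce.

Exponential transients are known for specific algorithms. They appear in the upper bounds of Moulines and Bach [9]. The closest work to ours is that of Yang, Li, Fatkhullin and He [16]. They show that SGD with steps $\eta/\sqrt t$ meets gradients of size $e^{\Theta(\eta^2L^2)}$, and that several normalized methods avoid this factor. Their lower bound concerns that particular schedule. It leaves open whether another method without normalization can avoid the transient. The lower bounds for general algorithms [1, 3] count oracle calls and contain no exponential factor.

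### 1.1 Our Contributions

We bound the least overshoot among all arithmetically simple methods.

| Oracle | Required guarantee | Least $\ln W(L)$ | Theorems |
|---|---|---|---|
| $(\lambda,\sigma_0,\sigma_1)$, with $\sigma_0,\sigma_1>0$ | rate $O(1/\sqrt T)$ | $\Theta(L^2)$ | 4, 11 |
| $(\lambda,0,\sigma_1)$, with $\sigma_1>0$ | error $O(L/T^{1-\beta})$ once $T^\beta\ge CL$ | $\Theta(L^{1/\beta})$ | 4, 12 |
| unbiased, with $\sigma_1>0$ | rate $O(1/\sqrt T)$ | $O(L)$, and never $o(L^{4/5})$ | 14 |
| unbiased or exact | convergence | $O(\psi)$ iff $\int^\infty\psi(L)L^{-3/2}dL=\infty$ | 15 |

The first two rows show that both of Fu's methods have optimal overshoot for their guarantees, up to the constant in the exponent. The third row improves on the $e^{\Theta(L^2)}$ transient of untuned SGD. It is the only row in which our bounds do not match. The lower bound in the last row already holds for convex quadratics with exact gradients.

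Several tools come from earlier work. We use the chain functions of Nesterov [11] and Carmon et al. [3], and a formal version of the resisting oracle of Nemirovski and Yudin [10]. Arjevani and Shamir [2] treat the iterates of oblivious linear methods as polynomials in the curvature. Potential theory is a standard source of lower bounds on rates; see [14] for inexact gradients. Our integral is the one that governs weighted polynomial approximation on a half-line [8].

### 1.2 Organization of This Paper

Section 2 outlines the argument, and Section 3 defines the model. Section 4 bounds the overshoot of Fu's methods. Section 5 proves a general lower bound, which Section 6 applies to his stochastic model. Section 7 treats unbiased gradients, and Section 8 shows the effect of one comparison.

## 2. Overview of Our Method

Multiply all oracle answers by a number $a$. If the oracle is affine, each iterate of an arithmetically simple method becomes a polynomial in $a$.

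To find a stationary point of a chain function, a method must pass information along $N$ links, and each link contributes a factor $a$. Hence the last coordinate of a successful iterate has a zero of order about $N$ at $a=0$, yet it is not small at $a=1$. By the Schwarz lemma, it is exponentially large on the circle $|a|=3$.

Complex values of $a$ do not describe optimization problems. We use harmonic measure to transfer the growth to positive parameters, which do. For a nonconvex chain, we first freeze its averaged Hessians along the successful run. We then present these matrices to the method as noise on an isotropic quadratic.

## 3. A Model for Arithmetically Simple Methods

All methods start from $x_0=0$. For $L\ge1$, let $\mathcal F_L$ be the class of $L$-smooth functions $F:\mathbb R^m\to\mathbb R$, in all dimensions $m$, with $F(0)-F^*\le L$. Here $F^*=\inf F$. Thus $\mathcal F_L=L\cdot\mathcal F_1$, and $L$ is the unknown scale of the objective. We often use the standard inequality
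$$\|\nabla F(x)\|^2\le2L(F(x)-F^*).\tag{1}$$

**Definition 1.** Fix $0<\lambda\le1$ and $\sigma_0,\sigma_1\ge0$. The class $\mathcal B$ consists of the oracles $G(\xi,x)$ such that, for all $x$,
$$\langle\mathbb E_\xi G(\xi,x),\nabla F(x)\rangle\ge\lambda\|\nabla F(x)\|^2,$$
$$\mathbb E_\xi\|G(\xi,x)-\nabla F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(x)\|^2.$$
The subclass $\mathcal U\subseteq\mathcal B$ consists of the unbiased oracles. Each call uses an independent copy of $\xi$.

The class $\mathcal B$ is the $(\lambda,\sigma_0,\sigma_1)$-stochastic model of [5].

**Definition 2.** A *polynomial method* is a family of polynomial maps $P_{m,t}$ with real coefficients. In dimension $m$, it queries $x_t=P_{m,t}(g_1,\dots,g_{t-1})$ and receives $g_t=G(\xi_t,x_t)$.

An arithmetically simple method may use loop counters and schedules, but it applies only $+,-,\times$ and shifts to the oracle answers. It is therefore a polynomial method. For $p$ processors, we list all calls in time order. Our lower bounds hold for all polynomial methods, with no assumption on their degrees.

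**Definition 3.** For $\mathcal O\in\{\mathcal B,\mathcal U\}$, the *error* and the *overshoot* of a method are
$$\mathrm{Err}_{\mathcal O}(L,T)=\sup_{F,G}\ \min_{t\le T}\mathbb E\|\nabla F(x_t)\|^2,\qquad W_{\mathcal O}(L)=1+\sup_{F,G}\ \sup_{t\ge1}\mathbb E\|\nabla F(x_t)\|^2.$$
The suprema range over $F\in\mathcal F_L$ and oracles $G\in\mathcal O$ for $F$.

Both quantities are dimension-free. The overshoot is nondecreasing in $L$, and $W_{\mathcal U}\le W_{\mathcal B}$. Hidden constants may depend on the method and on $\lambda,\sigma_0,\sigma_1$. We write $\nu=3+\sigma_1^2$ and $\nabla_t=\nabla F(x_t)$.

## 4. Upper Bound for the Overshoot in the Parallel Framework

Fix $\eta>0$ and $\beta\in(0,1)$. A stage with budget $T$ starts at $0$ and makes $T$ steps $x_{t+1}=x_t-hg_t$, where
$$h=\eta\,2^{-\lceil\beta\lceil\log_2T\rceil\rceil}\in[\eta T^{-\beta}/4,\ \eta T^{-\beta}].$$
This is Static2-SGD of [5], and the case $\beta=1/2$ is Static1-SGD. In the parallel framework, each of a fixed number of processors runs stages with geometrically growing budgets. After a large number $T$ of calls, some stage with budget $\Omega(T)$ is complete. It therefore suffices to analyze one stage.

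**Theorem 4.** *Suppose that $\beta=1/2$ or $\sigma_0=0$. The framework has $\ln W_{\mathcal B}(L)=O(L^{1/\beta})$. Moreover, for some constant $C$, it has $\mathrm{Err}_{\mathcal B}(L,T)\le CL/T^{1-\beta}$ whenever $T^\beta\ge CL$.*

**Proof.** The error bound is Fu's, and we obtain it from the same inequality as the overshoot bound. Let $D_t=\mathbb E[F(x_t)-F^*]$. Smoothness and Definition 1 give
$$D_{t+1}\le D_t-(h\lambda-\nu Lh^2)\,\mathbb E\|\nabla_t\|^2+Lh^2\sigma_0^2.$$
In both cases of the theorem, $Th^2\sigma_0^2\le\eta^2\sigma_0^2$. Put $T_L=(2\nu\eta L/\lambda)^{1/\beta}$.

If $T\ge T_L$, then $\nu Lh\le\lambda/2$. Summing gives
$$D_t=O(L),\qquad\frac1T\sum_{t\le T}\mathbb E\|\nabla_t\|^2=O(L/T^{1-\beta}).\tag{2}$$

If $T<T_L$, then (1) gives $D_{t+1}\le(1+2\nu L^2h^2)D_t+Lh^2\sigma_0^2$. Since $2\nu L^2h^2\le(T_L/T)^2$,
$$D_t\le O(L)\,(1+T_L/T)^{2T}\le O(L)\,e^{2T_L}.$$
Another application of (1) bounds the overshoot. ∎

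## 5. Lower Bounds for the Overshoot with Arbitrary Polynomial Methods

We fix a polynomial method throughout this section.

### 5.1 Three Lemmas on Polynomials

Lemma 5 shows that a finite overshoot limits the degree.

**Lemma 5.** *Suppose that $\sigma_1>0$ and $W_{\mathcal U}(1)<\infty$. Let $v$ be a unit vector, and give the method the answers $g_s=U_s(x_s+v)$, where the $U_s$ are $m\times m$ matrices of indeterminates. Then $x_t$ is affine in each $U_s$. In particular, its total degree is less than $t$.*

**Proof.** Let $F(x)=\frac12\|x+v\|^2\in\mathcal F_1$ and $G=(I+r\Theta)(x+v)$. Here $\Theta$ is uniform on the Frobenius unit sphere, and $r>0$ is independent of $\Theta$. Choose $r$ to have a density, with $\mathbb Er^2\le\sigma_1^2$ and $\mathbb Er^4=\infty$. This oracle is in $\mathcal U$, so $\mathbb E\|x_t\|^2<\infty$.

Fix $s<t$. For almost every value of the other random variables, $x_t$ is a polynomial in $r_s$ with a finite second moment. Its degree in $r_s$ is therefore at most one. Thus the homogeneous parts of $x_t$ of degree at least two in $U_s-I$ vanish almost surely. The joint law of the matrices has a density, so these parts vanish identically. ∎

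Lemma 6 produces a zero of high order.

**Lemma 6.** *Let $N\ge2$ and $T\ge1$. There are a dimension $m>N+T$ and an $m\times N$ matrix $E$ with orthonormal columns $e_1,\dots,e_N$ such that the following holds. Give the method the answers*
$$g_s=c_se_1+EM_sE^\top x_s,\tag{3}$$
*where the scalars $c_s$ and the entries of the tridiagonal matrices $M_s$ are indeterminates. Then, for $t\le T$, every monomial of $\langle e_N,x_t\rangle$ has degree at least $N-1$.*

**Proof.** Choose $e_1$ arbitrarily. Given $e_1,\dots,e_k$, let $x_t^{(k)}$ be the iterates for the truncated answers
$$g_s^{(k)}=c_se_1+\sum_{i,j\le k}M_s(i,j)\langle e_j,x_s^{(k)}\rangle e_i.$$
Choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to the vector coefficient of every monomial of degree less than $l$ in $x_t^{(l)}$, for all $l\le k$ and $t\le T$. There are at most $3NT$ indeterminates. Hence the number of constraints is bounded in terms of $N$ and $T$ alone, and they can be met when $m$ is large.

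Write $P\equiv_kQ$ if $P-Q$ has no monomial of degree less than $k$. This relation is preserved by sums and products. We prove by induction on $k<N$ that
$$\langle e_j,x_t\rangle\equiv_k0\qquad(j>k,\ t\le T).$$
The case $k=0$ is trivial. Assume the claim for $k-1$. A term $M_s(i,j)\langle e_j,x_s\rangle e_i$ that is omitted in the $k$-th truncation has $j\ge k$, because $M_s$ is tridiagonal. By the induction hypothesis, this term is $\equiv_k0$. Induction on $t$ now gives $x_t\equiv_kx_t^{(k)}$. The claim for $k$ follows from the choice of $e_j$. The case $k=N-1$ is the lemma. ∎

For a nondecreasing function $\psi\ge0$ on $[A,B]$, define
$$\mathrm{Av}_{A,B}(\psi)=\int_0^1\psi\big(\min\{A/\tau^2,B\}\big)\,d\tau\le\psi(B).$$
Lemma 7 is a weighted form of the Bernstein–Walsh inequality. See [13] for the standard facts used in its proof.

**Lemma 7.** *Let $0<4A\le B$, and let $q$ be a complex polynomial of degree at most $D$ with $\ln|q|\le\psi$ on $[A,B]$. For every complex $z$ with $|z|\le A/2$,*
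$$\ln|q(z)|\le3\,\mathrm{Av}_{A,B}(\psi)+12D\sqrt{A/B}.$$

**Proof.** Let $\Omega$ be the complement of $[A,B]$ in the Riemann sphere. Let $\mathcal H$ be the harmonic function on $\Omega$ with boundary values $\ln^+|q|$, and let $\mathcal G$ be the Green function with pole at infinity. The maximum principle gives $\ln|q|\le\mathcal H+D\mathcal G$. The right side is nonnegative and harmonic in the disc $|z|<A$. By Harnack's inequality, it is at most $3(\mathcal H(0)+D\mathcal G(0))$ for $|z|\le A/2$. We have
$$\mathcal G(0)=\ln\frac{\sqrt B+\sqrt A}{\sqrt B-\sqrt A}\le4\sqrt{A/B}.$$
The map $z\mapsto1/z$ sends harmonic measure at $0$ to the arcsine law on $[1/B,1/A]$. Hence
$$\mathcal H(0)=\int_0^1\ln^+|q(s(\tau))|\,d\tau,\qquad\frac1{s(\tau)}=\frac{\sin^2(\pi\tau/2)}A+\frac{\cos^2(\pi\tau/2)}B.$$
Since $\sin(\pi\tau/2)\ge\tau$, we have $s(\tau)\le\min\{A/\tau^2,B\}$. Thus $\mathcal H(0)\le\mathrm{Av}_{A,B}(\psi)$. ∎

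### 5.2 A Chain Construction

We use the infinitely differentiable function of Carmon et al. [3],
$$\bar f(y)=-\Psi(1)\Phi(y_1)+\sum_{i=2}^N\big[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\big].$$
Here $\Phi(u)=\sqrt e\int_{-\infty}^ue^{-s^2/2}ds$. The function $\Psi(u)$ is $0$ for $u\le1/2$ and $\exp(1-(2u-1)^{-2})$ otherwise.

**Lemma 8** ([3]; constants from [1, Lemma 2]). *The function $\bar f$ is $152$-smooth, $\bar f(0)-\inf\bar f\le12N$, and $\|\nabla\bar f\|_\infty\le23$. If $|y_N|\le1$, then $\|\nabla\bar f(y)\|>1$.*

Put $f(y)=\bar f(\sqrt Ny)/(152N)$. This function is $1$-smooth, its Hessian is tridiagonal, and only the first coordinate of $\nabla f(0)$ is nonzero. By Lemma 8,
$$f(0)-\inf f\le\tfrac12,\qquad\|\nabla f\|\le\tfrac12,\qquad\|\nabla f(y)\|>\frac1{152\sqrt N}\ \text{ if }|y_N|\le N^{-1/2}.\tag{4}$$

**Definition 9.** Take $E$ from Lemma 6. The method has an *$(N,T,\Lambda)$-crossing* if there is a function $\gamma:\mathbb R^N\to[0,\Lambda]$ such that the answers
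$$g_s=\gamma(E^\top x_s)\,E\nabla f(E^\top x_s)$$
lead to $|\langle e_N,x_t\rangle|>N^{-1/2}$ for some $t\le T$.

Lemma 10 converts a crossing into overshoot.

**Lemma 10.** *Let $\sigma=\min\{1,\sigma_1\}>0$, $T\ge N\ge8$ and $\Lambda\ge1$. Put*
$$A=\frac{72\Lambda}{\sigma}\sqrt{\frac TN},\qquad B=A\Big(\frac{384\,T}N\Big)^2.$$
*If the method has an $(N,T,\Lambda)$-crossing, then $\mathrm{Av}_{A,B}(\ln W_{\mathcal U})\ge N/18$. In particular, $\ln W_{\mathcal U}(B)\ge N/18$.*

**Proof.** Write $w=\ln W_{\mathcal U}$ and $\bar w=\mathrm{Av}_{A,B}(w)$. We may assume $w(B)<\infty$, since otherwise $\bar w=\infty$. Put $\phi=(\sigma/6)\sqrt{N/T}$, so that $A=12\Lambda/\phi$.

*Step 1: freezing the run.* Let $\hat x_1,\dots,\hat x_t$ be the crossing run. Put $\hat y_s=E^\top\hat x_s$ and $H_s=\int_0^1\nabla^2f(\tau\hat y_s)\,d\tau$. Then $H_s$ is tridiagonal, $\|H_s\|\le1$, and $\nabla f(\hat y_s)=\nabla f(0)+H_s\hat y_s$.

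Choose a unit vector $v$ orthogonal to all $e_i$ and all $\hat x_s$. Define
$$K_s=\frac{\gamma(\hat y_s)}{2\Lambda}\big(EH_sE^\top+E\nabla f(0)\,v^\top\big).$$
We have $\|K_s\|\le1$, and the $s$-th answer of the crossing run is $2\Lambda K_s(\hat x_s+v)$.

Keep the $K_s$ fixed. Let $x_s(a,b)$ be the iterates for the answers
$$g_s=\Big(\frac{a+b}2I+\frac{\phi(a-b)}2K_s\Big)(x_s+v),\tag{5}$$
and let $R(a,b)=\langle e_N,x_t(a,b)\rangle$. By Lemma 5, $R$ has degree at most $T$. The point $(A/6,-A/6)$ reproduces the crossing run, so
$$|R(A/6,-A/6)|>N^{-1/2}.\tag{6}$$
On the line $b=-a$, the answers (5) have the form (3), where $c_s$ and $M_s$ are polynomials in $a$ that vanish at $0$. By Lemma 6, $a^{N-1}$ divides $R(a,-a)$.

*Step 2: realizing (5) by an unbiased oracle.* Let $a,b\ge1$ and $\bar a=(a+b)/2$. Take $F(x)=\frac{\bar a}2\|x+v\|^2\in\mathcal F_{\bar a}$. The answers (5) can be written as
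$$g_s=\nabla F(x_s)+d_s,\qquad\|d_s\|\le\phi\|\nabla F(x_s)\|.$$
For $(a,b)$ outside a null set, an equality $x_r(a,b)=x_s(a,b)$ with $r,s<t$ holds only if it is a polynomial identity. In that case $\hat x_r=\hat x_s$, so $K_r=K_s$ and $d_r=d_s$. For such $(a,b)$, the following oracle is well defined.

Let $\rho=(1+\phi^2/\sigma^2)^{-1}$. At the point $x_s(a,b)$, where $s<t$, return $\nabla F+d_s$ with probability $\rho$, and return $\nabla F-\frac\rho{1-\rho}d_s$ otherwise. At every other point return $\nabla F$. This oracle is unbiased, and its variance at $x_s(a,b)$ is
$$\frac\rho{1-\rho}\|d_s\|^2\le\sigma^2\|\nabla F(x_s)\|^2.$$
With probability at least $\rho^T\ge e^{-N/36}$, the method follows the run (5) up to time $t$. Since $v\perp e_N$, we have $\|\nabla F(x_t(a,b))\|\ge|R(a,b)|$. Hence $R(a,b)^2\le e^{N/36}W_{\mathcal U}(\bar a)$, which implies
$$\ln|R(a,b)|\le\tfrac12w(a)+\tfrac12w(b)+\tfrac N{72}.\tag{7}$$
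Approximation from below and the monotonicity of $w$ extend (7) to all of $[A,B]^2$.

*Step 3: passing to complex parameters.* Note that $12T\sqrt{A/B}=N/32$. Lemma 7 in the variable $a$ gives, for $|a|\le A/2$ and $b\in[A,B]$,
$$\ln|R(a,b)|\le\tfrac32\bar w+\tfrac32w(b)+\tfrac N{24}+\tfrac N{32}.$$
Lemma 7 in the variable $b$ then gives $\ln|R(a,b)|\le9\bar w+N/4$ for $|a|,|b|\le A/2$.

Apply the maximum modulus principle to $R(a,-a)/a^{N-1}$ on the disc $|a|\le A/2$, and use (6). We obtain
$$(N-1)\ln3-\tfrac12\ln N\le9\bar w+N/4.$$
For $N\ge8$ the left side is at least $3N/4$. Therefore $\bar w\ge N/18$. ∎

In the class $\mathcal B$, Step 2 needs no rare event. The answers (5) themselves form an admissible deterministic oracle for $(1-\phi)F$, because $2\phi/(1-\phi)\le\sigma_1$. So, provided that $W_{\mathcal U}(1)<\infty$, the conclusion of Lemma 10 also holds for the overshoot over deterministic oracles in $\mathcal B$.

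## 6. Tight Lower Bounds in the $(\lambda,\sigma_0,\sigma_1)$-Stochastic Model

### 6.1 The Case of Rate $1/\sqrt T$

Theorem 11 matches Theorem 4 for Static1-SGD. Its hypothesis concerns only $L=1$.

**Theorem 11.** *Let $\sigma_0,\sigma_1>0$. Every polynomial method with $\mathrm{Err}_{\mathcal B}(1,T)=O(1/\sqrt T)$ satisfies*
$$\ln W_{\mathcal B}(L)\ge\ln W_{\mathcal U}(L)=\Omega(L^2).$$

**Proof.** Suppose that the error is at most $C/\sqrt T$ for large $T$. Let $\theta=\min\{1,\sigma_0\}$, and fix an integer $k>(304C/\theta^2)^2$. For large $N$, put $T=kN$ and $\epsilon^2=\theta^2/(304\sqrt N)$. Then $\epsilon^2>C/\sqrt T$.

Define $\gamma(y)=\theta/\|\nabla f(y)\|$ if $|y_N|\le N^{-1/2}$, and $\gamma(y)=0$ otherwise. By (4), $\gamma\le152\sqrt N$. We claim that $\gamma$ gives a crossing.

Suppose that it does not. Choose a unit vector $v$ orthogonal to all $e_i$ and to the resulting iterates $x_1,\dots,x_T$. With $y=E^\top x$, define
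$$F(x)=\theta f(y)+\epsilon^2\sin(\langle v,x\rangle/\epsilon).$$
The two terms are $1$-smooth and act on orthogonal subspaces, and the initial gap is at most $\frac12+\epsilon^2$. Hence $F\in\mathcal F_1$.

Let $G(x)=\gamma(y)E\nabla f(y)$ if $|y_N|\le N^{-1/2}$, and $G(x)=\nabla F(x)$ otherwise. In the first case, (4) gives
$$\|\nabla F\|^2\le\theta^2\|\nabla f\|^2+\epsilon^2\le\theta^2\|\nabla f\|=\langle G,\nabla F\rangle.$$
It follows that $\|G-\nabla F\|^2\le\|G\|^2=\theta^2\le\sigma_0^2$. Thus $G\in\mathcal B$.

On this instance the method queries the same points $x_1,\dots,x_T$. Each of them has $\langle v,\nabla F(x_t)\rangle=\epsilon$, which contradicts the error bound. This proves the claim.

Apply Lemma 10 with $\Lambda=152\sqrt N$ and $T/N=k$. For a constant $C'$ and all large $N$, we get $\ln W_{\mathcal U}(C'\sqrt N)\ge N/18$. The theorem follows by monotonicity. ∎

### 6.2 The Case of Rate $1/T^{1-\beta}$

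Theorem 12 matches Theorem 4 for Static2-SGD.

**Theorem 12.** *Let $\sigma_1>0$ and $\beta\in(0,1)$. Suppose that a polynomial method has $\mathrm{Err}_{\mathcal U}(L,T)\le CL/T^{1-\beta}$ whenever $L\ge1$ and $T^\beta\ge CL$. Then $\ln W_{\mathcal U}(L)=\Omega(L^{1/\beta})$.*

**Proof.** Fix an integer $k>(152C)^2$. For large $N$, put $T=kN$ and $\Lambda=T^\beta/C$. Run the method with exact gradients on $F(x)=\Lambda f(E^\top x)\in\mathcal F_\Lambda$. Some $t\le T$ has
$$\|\nabla_t\|^2\le\frac{C^2\Lambda^2}T<\frac{\Lambda^2}{152^2N}.$$
By (4), this run is an $(N,T,\Lambda)$-crossing with $\gamma\equiv\Lambda$. Lemma 10 gives $\ln W_{\mathcal U}(C'N^\beta)\ge N/18$ for a constant $C'$ and all large $N$. ∎

## 7. Arithmetically Simple Momentum for Unbiased Gradients

### 7.1 A Momentum Method

We use Polyak's heavy ball method [12] in the stochastic form of Gadat, Panloup and Saadane [6]. A Lyapunov function with a cross term also appears in their analysis. We need its dependence on $L$ when the steps are too large.

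**Algorithm** Momentum-SGD$(h_1,h_2,\dots)$

Input: a finite or infinite sequence $1\ge h_1\ge h_2\ge\cdots$ of powers of two.

Steps:

1. Let $x_1=u_1=0$.
2. For $t=1,2,\dots$, let $g_t=G(\xi_t,x_t)$ and update
$$x_{t+1}=x_t-h_tu_t,\qquad u_{t+1}=u_t+h_t(g_t-u_t).$$

**End of Algorithm**

This algorithm uses only additions, subtractions and shifts.

**Lemma 13.** *Let $F\in\mathcal F_L$ and $G\in\mathcal U$. Put*
$$Z_t=\Big(L+\sigma_0^2\sum_sh_s^2\Big)\prod_{s<t}(1+\nu Lh_s^2).$$
*Then $\mathbb E\|\nabla_t\|^2\le2LZ_t$ for all $t$. If $12\nu Lh_{t_0}\le1$, then $\sum_{t\ge t_0}h_t\,\mathbb E\|\nabla_t\|^2\le72LZ_{t_0}$.*

**Proof.** Let $Y_t=F(x_t)-F^*+\frac12\|u_t\|^2$. Write $h=h_t$, and let $\mathbb E_t$ be the expectation over $\xi_t$. We have
$$F(x_{t+1})\le F(x_t)-h\langle\nabla_t,u_t\rangle+\tfrac12Lh^2\|u_t\|^2,$$
$$\tfrac12\mathbb E_t\|u_{t+1}\|^2\le\tfrac12\|u_t\|^2+h\langle u_t,\nabla_t-u_t\rangle+\tfrac12h^2\big(2\|u_t\|^2+\nu\|\nabla_t\|^2+\sigma_0^2\big).$$
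Adding these inequalities gives
$$\mathbb E_tY_{t+1}\le Y_t-h\|u_t\|^2+\tfrac12h^2\big(3L\|u_t\|^2+\nu\|\nabla_t\|^2+\sigma_0^2\big).\tag{8}$$
By (1), the right side is at most $(1+\nu Lh^2)Y_t+\frac12h^2\sigma_0^2$. Thus $\mathbb EY_t\le Z_t$, and (1) gives the first claim.

Now suppose that $12\nu Lh\le1$. The point $x_{t+1}$ does not depend on $\xi_t$, and $\|\nabla_{t+1}-\nabla_t\|\le Lh\|u_t\|$. Hence
$$\begin{aligned}\mathbb E_t\langle\nabla_{t+1},u_{t+1}\rangle&\ge\langle\nabla_t,(1-h)u_t+h\nabla_t\rangle-Lh\|u_t\|\big(\|u_t\|+h\|\nabla_t\|\big)\\&\ge\langle\nabla_t,u_t\rangle+h\|\nabla_t\|^2-2h\|\nabla_t\|\|u_t\|-Lh\|u_t\|^2\\&\ge\langle\nabla_t,u_t\rangle+\tfrac h2\|\nabla_t\|^2-3Lh\|u_t\|^2.\end{aligned}$$
Let $V_t=Y_t-\langle\nabla_t,u_t\rangle/(6L)$. By (1), $|\langle\nabla_t,u_t\rangle|\le LY_t$, so $0\le V_t\le2Y_t$. Combining the last display with (8) gives
$$\mathbb E_tV_{t+1}\le V_t-\frac h{24L}\|\nabla_t\|^2+\tfrac12h^2\sigma_0^2.$$
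Summing from $t_0$ proves the second claim. ∎

### 7.2 Overshoot at Rate $1/\sqrt T$

**Theorem 14.**

1. *There is an arithmetically simple method with $\ln W_{\mathcal U}(L)=O(L)$ and $\mathrm{Err}_{\mathcal U}(L,T)=O(L^2/\sqrt T)$ for $T\ge CL^2$, where $C$ is a constant.*
2. *If $\sigma_1>0$, every polynomial method with $\mathrm{Err}_{\mathcal U}(1,T)=O(1/\sqrt T)$ satisfies $\limsup_{L\to\infty}L^{-4/5}\ln W_{\mathcal U}(L)>0$.*

**Proof.** (1) Use the parallel framework. In a stage with budget $T$, run Momentum-SGD for $T$ steps with $h_t=h=2^{-\lceil\lceil\log_2T\rceil/2\rceil}$. Since $Th^2\le1$, we have $Z_t\le(L+\sigma_0^2)e^{\nu L}$. If $T\ge(12\nu L)^2$, then Lemma 13 applies with $t_0=1$. The error is then at most $72L(L+\sigma_0^2)/(hT)=O(L^2/\sqrt T)$.

(2) Suppose that the error is at most $C/\sqrt T$ for large $T$. Fix an integer $k>(152^2C)^2$ and put $T=kN^2$. By (4), the run with exact gradients on $f(E^\top x)$ is an $(N,T,1)$-crossing for all large $N$. In Lemma 10, $A=\Theta(N^{1/2})$ and $B=\Theta(N^{5/2})$.

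If $\ln W_{\mathcal U}(L)\le\varepsilon L^{4/5}$ for all large $L$, then for large $N$,
$$\frac N{18}\le\varepsilon\int_0^1\min\{A/\tau^2,B\}^{4/5}d\tau\le\tfrac83\,\varepsilon A^{1/2}B^{3/10}=O(\varepsilon N).$$
This is impossible when $\varepsilon$ is small. ∎

The error in part 1 has one more factor of $L$ than that of Static1-SGD. When $\sigma_1>0$, Theorem 12 with $\beta=1/2$ shows that any method that keeps the guarantee of Static1-SGD has overshoot $e^{\Omega(L^2)}$.

### 7.3 The Least Overshoot of a Convergent Method

Call $\psi:[1,\infty)\to(0,\infty)$ *regular* if $\psi(L)L^{-1/4}$ is nondecreasing and $\psi(L)L^{-3/4}$ is nonincreasing.

**Theorem 15.** *Let $\sigma_0,\sigma_1\ge0$.*

1. *Every polynomial method with $\mathrm{Err}_{\mathcal U}(1,T)\to0$ satisfies*
$$\int_1^\infty\frac{\ln W_{\mathcal U}(L)}{L^{3/2}}\,dL=\infty.$$
*This remains true if both error and overshoot are measured only on convex quadratics with exact gradients.*
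2. *If $\psi$ is regular and $\int_1^\infty\psi(L)L^{-3/2}dL=\infty$, there is an arithmetically simple method with $\ln W_{\mathcal U}(L)=O(\psi(L))$ and $\mathrm{Err}_{\mathcal U}(L,T)\to0$ for every $L$.*

**Proof.** (1) Fix $N\ge2$. Choose $T$ with $\mathrm{Err}_{\mathcal U}(1,T)\le1/(64N^3)$, and take $E$ from Lemma 6. With the convention $y_0=1$, let
$$Q(y)=\frac18\sum_{i=1}^N(y_i-y_{i-1})^2.$$
Then $aQ(E^\top x)\in\mathcal F_a$ for $a\ge1$. The identity $\sum_ii\,\partial_iQ(y)=(y_N-1)/4$ gives
$$|y_N-1|\le4N^{3/2}\|\nabla Q(y)\|.\tag{9}$$

Let $x_s(a)$ be the iterates for the answers $g_s=aE\nabla Q(E^\top x_s)$. By the error bound and (9), there is $t\le T$ such that the polynomial $q(a)=\langle e_N,x_t(a)\rangle$ has $|q(1)|\ge1/2$. The answers have the form (3), so $a^{N-1}$ divides $q$. Inequality (9) also gives
$$|q(a)|\le5N^{3/2}\sqrt{W_{\mathcal U}(a)}\qquad(a\ge1).$$

Apply Lemma 7 with $A=6$ and let $B\to\infty$. The degree of $q$ is fixed, so its term disappears. The maximum modulus principle for $q(a)/a^{N-1}$ on $|a|\le3$ gives
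$$(N-1)\ln3-\ln2\le3\ln(5N^{3/2})+\frac32\int_0^1\ln W_{\mathcal U}(6/\tau^2)\,d\tau.$$
Since $N$ is arbitrary, the last integral is infinite. The substitution $L=6/\tau^2$ proves part 1.

(2) Run Momentum-SGD with step $2^{-k}$ for $n_k=\lceil\psi(4^k)\rceil$ iterations, for $k=0,1,\dots$ in turn. Note that $n_k=O(\psi(4^k))$. Since $\psi$ is nondecreasing, the divergence of the integral gives $\sum_th_t\ge\sum_k2^{-k}\psi(4^k)=\infty$. Regularity gives $\sum_th_t^2<\infty$.

Put $\omega_k=4^k/L$. Regularity also gives
$$\sum_t\ln(1+\nu Lh_t^2)\le O(\psi(L))\sum_k\max\{\omega_k^{1/4},\omega_k^{3/4}\}\ln(1+\nu/\omega_k)=O(\psi(L)).$$
The last sum is bounded uniformly in $L$, because its terms decay geometrically on both sides of $\omega_k=1$. Since $\psi(L)\ge\psi(1)L^{1/4}$, the first claim of Lemma 13 yields $\ln W_{\mathcal U}(L)=O(\psi(L))$.

For each $L$, the second claim bounds $\sum_{t\ge t_0}h_t\mathbb E\|\nabla_t\|^2$ uniformly over all instances. As $\sum_th_t=\infty$, the error tends to zero. ∎

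For example, a convergent method can have overshoot $\exp(O(\sqrt L/\ln L))$, but it cannot have overshoot $\exp(O(\sqrt L/\ln^2L))$.

## 8. Avoiding the Overshoot with One Comparison

The lower bounds depend on the absence of branching on the data. Proposition 16 shows that a single test is enough to escape them, without any division.

**Proposition 16.** *Modify each stage of Static1-SGD with budget $T$ as follows. Before each call, test whether $\|x_t\|^2>T^2$. If so, make this call and all remaining calls of the stage at $0$. The resulting framework keeps the error bound of Theorem 4 and has $W_{\mathcal B}(L)=O(L^6)$.*

**Proof.** Recall that $T_L=\Theta(L^2)$. If $T<T_L$, every query has $\|\nabla F\|\le\sqrt2L+LT=O(L^3)$.

Suppose that $T\ge T_L$, and couple the stage with its unmodified version. By (2), the unmodified version satisfies
$$\mathbb E\max_{t\le T}\|x_t\|^2\le h^2T\sum_{t\le T}\mathbb E\|g_t\|^2=O(T).$$
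By Markov's inequality, the test is triggered with probability $O(1/T)$. Since $\|\nabla F(0)\|^2\le2L^2$, the modification increases each $\mathbb E\|\nabla_t\|^2$ by at most $O(L^2/T)=O(L/\sqrt T)$. Both claims follow from (1) and (2). ∎

## 9. Conclusions and Future Developments

An arithmetically simple method can adapt to an unknown scale $L$, but its numbers must grow exponentially. In Fu's stochastic model, at the optimal rate, some gradients need $\Theta(L^2)$ bits before the binary point. One comparison per step reduces the mean square of the gradients to a polynomial in $L$.

Three questions remain open. First, for unbiased gradients with $\sigma_1>0$ at rate $1/\sqrt T$, the best exponent of $L$ in $\ln W(L)$ lies between $4/5$ and $1$. Second, Lemmas 5 and 10 use $\sigma_1>0$, and we do not know whether Theorem 11 holds when $\sigma_1=0$. Third, Lemma 6 uses a very large dimension. Lower bounds for particular algorithms need far fewer coordinates [4, 16], and it would be interesting to determine the least overshoot in a fixed dimension.

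## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199:165–214, 2023. arXiv:1912.02365.

[2] Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In *ICML*, 2016.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[4] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

[5] B. Fu. Adaptivity via a parallel architecture for stochastic gradient methods. arXiv:2607.28902, 2026.

[6] S. Gadat, F. Panloup, and S. Saadane. Stochastic heavy ball. *Electron. J. Stat.*, 12:461–529, 2018.

[7] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23:2341–2368, 2013.

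[8] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

[9] E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *NIPS*, 2011.

[10] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4(5):1–17, 1964.

[13] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[14] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[15] R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *J. Mach. Learn. Res.*, 21(219):1–30, 2020.

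[16] J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. In *NeurIPS*, 2023. arXiv:2305.12475.
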